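# On the singular values of multivariate positive semidefinite Hankel matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multivariate positive semidefinite Hankel matrices arise as moment matrices, as Gram matrices of real Vandermonde matrices, and as feasible points of sum-of-squares relaxations. We determine how slowly their singular values can decay. The indices may be the lattice points of any bounded convex set in $\mathbb R^d$, any log-concave diagonal scaling is allowed, and no representing measure is assumed. For $\epsilon\le\epsilon_d$, the largest $\epsilon$-rank in the trace norm equals, up to constants depending only on $d$, an explicit sum formed by counting arithmetic progressions. This sum also bounds the $\epsilon$-rank in the spectral norm, sharply so if in addition $\epsilon\le N^{-2}$, where $N$ is the matrix size. For example, without scaling and for $d\ge2$, the $\epsilon$-rank is always $\mathcal O(N^{(d-1)/(d+1)}\log^{2d/(d+1)}(1/\epsilon))$. For the dilates $nP$ of a fixed $d$-dimensional lattice polytope, the largest $\epsilon$-rank in either norm is asymptotic to $2^d(d!)^{-2}\,\mathrm{flag}(P)\,(\log n\log(1/\epsilon)/\pi^2)^d$ as $n\to\infty$ and $\epsilon\to0$ with $\log(1/\epsilon)=n^{o(1)}$. Here $\mathrm{flag}(P)$ is the number of complete flags of faces of $P$.

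## 1. Introduction

Hankel matrices indexed by monomials in several variables are basic objects in cubature, regression, and polynomial optimization [13]. In one variable, positivity alone makes them numerically of low rank. Beckermann and Townsend [7] proved that a real $n\times n$ positive semidefinite Hankel matrix $H$ lies within $\epsilon\|H\|_2$ of a matrix of rank $\mathcal O(\log n\log(1/\epsilon))$. Their argument starts from a representing measure on the line. In several variables there need not be such a measure, and there are many natural index sets. In this paper we find what replaces $\log n\log(1/\epsilon)$ in any number of variables.

Let $w:\mathbb R^d\to[0,\infty)$ be log-concave with bounded support, and suppose that $A=\{\alpha\in\mathbb Z^d:w(\alpha)>0\}$ has $N\ge1$ elements. We write $\mathcal H(w)$ for the set of real positive semidefinite matrices of the form
$$
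H_{\alpha\beta}=w(\alpha)w(\beta)\,h_{\alpha+\beta},\qquad \alpha,\beta\in A. \tag{1.1}
$$
The unscaled case is that of the indicator function of a convex set $K$, and we then write $K$ in place of $w$. The class contains all moment and pseudo-moment matrices on $A$. It also contains $V^*V$ when $V$ has columns $w(\alpha)X_1^{\alpha_1}\cdots X_d^{\alpha_d}b$ with commuting Hermitian $X_i$ and $A\subset\mathbb N^d$. Our bounds therefore cover multivariate Krylov and real Vandermonde matrices.

For $0<\epsilon<1$, the $\epsilon$-ranks of $H$ in the spectral and trace norms are
$$
\operatorname{rank}_\epsilon(H)=\min\{k:\sigma_{k+1}(H)\le\epsilon\sigma_1(H)\},\qquad
\operatorname{rank}^{\rm tr}_\epsilon(H)=\min\Big\{k:\sum_{j>k}\sigma_j(H)\le\epsilon\operatorname{tr}H\Big\}.
$$
Their maxima over $\mathcal H(w)$ are denoted by $R_\epsilon(w)$ and $R^{\rm tr}_\epsilon(w)$. For an integer $L\ge1$, define the *progression number* $\Phi_L=\Phi_L(w)$ by
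$$
\Phi_L=\sum_{\alpha\in A}\frac1{m_L(\alpha)},\qquad
m_L(\alpha)=\#\{v\in\mathbb Z^d: w(\alpha+Lv)\,w(\alpha-Lv)\ge e^{-L}w(\alpha)^2\}. \tag{1.2}
$$
In the unscaled case, $m_L(\alpha)$ counts the arithmetic progressions in $A$ with $2L+1$ terms and center $\alpha$, including the constant one.

Our main result is that (see Theorem 4.3)
$$
c_d\,\Phi_L(w)\le R^{\rm tr}_\epsilon(w)\le C_d\,\Phi_L(w),\qquad L=\lceil\log(1/\epsilon)\rceil,\quad 0<\epsilon\le\epsilon_d, \tag{1.3}
$$
where the positive constants depend only on $d$. The upper bound holds for $R_\epsilon(w)$ as well. So does the lower bound when $\epsilon\le\Phi_1^{-2}$, and some such restriction is necessary. The upper bound in (1.3) is achieved by one subspace that serves all of $\mathcal H(w)$, and the lower bound by a true moment matrix. Table 1 evaluates $\Phi_L$ for three classes.

| Matrix class | Size | Order of $\Phi_L$ | Ref. |
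|---|---|---|---|
| Any convex index set, $d\ge2$ | $N$ | at most $N^{\frac{d-1}{d+1}}L^{\frac{2d}{d+1}}$ | Sec. 5.1 |
| Catalecticant, degree $n$ | $\asymp n^d$ | $(nL)^{d/2}$ | Sec. 5.2 |
| Lattice polytope $nP$ | $\asymp n^d$ | $(L\log(2n/L))^d$ | Sec. 5.3 |

*Table 1. The first bound is attained by suitable balls. The last two rows assume $L\le n$, and the constants in the last row depend on $P$.*

For polytopes we also find the leading constant. Let $\mathrm{flag}(P)$ be the number of chains $F_0\subset\dots\subset F_d=P$ of faces with $\dim F_i=i$. If $n\to\infty$ and $\epsilon\to0$ with $\log(1/\epsilon)=n^{o(1)}$, then (see Theorem 6.1)
$$
R_\epsilon(nP)\sim\frac{2^d\,\mathrm{flag}(P)}{(d!)^2}\left(\frac{\log n\,\log(1/\epsilon)}{\pi^2}\right)^d. \tag{1.4}
$$
The prefactor is $2^d(d+1)/d!$ for monomials of total degree at most $n$, and $4^d/d!$ for degree at most $n$ in each variable. For $d=1$, (1.4) agrees with the leading term of the bound in [7, Sec. 5.2].

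Positivity does not suffice without convexity. If $A\subset\{1,\dots,n\}$ contains no nonconstant three-term progression, then the identity is a Hankel matrix on $A$, and such sets can have $n^{1-o(1)}$ elements [8].

Earlier worst-case results known to us concern one variable. They include the condition number estimates of Beckermann [6] and the matrix-independent subspaces of Hazan, Singh, and Zhang [10] and of Kapralov, Musco, and Sheth [12]. The last paper also proves a lower bound of order $\log n+\log(1/\epsilon)$. Displacement structure has been applied to tensors one unfolding at a time [15]. Eigenvalue asymptotics are known for particular matrices, such as the Hilbert matrix [20] and a special multivariate family [18]. Rank bounds that are polynomial in $1/\epsilon$ appear in [17] for normalized exponential kernels.

Our geometric tools are Macbeath regions and their packings [3, 9], in the form of a slowly varying norm [11, Sec. 1.4]. Bampouras and Perfekt [2] used these regions to study Schatten class Hankel operators on convex domains. Flag counts are familiar from floating bodies [14] and Hilbert geometry [19].

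Section 2 proves a local estimate on a box using Zolotarev numbers. Section 3 relates $\Phi_L$ to a covering of $A$ by boxes, and Section 4 proves (1.3). Section 5 establishes Table 1, and Section 6 proves (1.4). Unless stated otherwise, the constants $c,C$ and those implied by $\lesssim$ and $\asymp$ depend only on $d$.

## 2. Hankel matrices on a box and Zolotarev numbers

Let $H\succeq0$ be indexed by $A$, and write $H[J]$ for its principal submatrix on $J$. For a subspace $X\subset\mathbb C^A$ with orthogonal projector $\Pi$, put $\operatorname{err}(H,X)=\operatorname{tr}((I-\Pi)H)$. If $H=UU^*$, this is the sum of the squared distances from the columns of $U$ to $X$. Its minimum over $\dim X\le k$ is $\sum_{j>k}\sigma_j(H)$.

**Lemma 2.1.**

*(a) If $A=\bigcup_iA_i$ and $X_i\subset\mathbb C^{A_i}$, there is a subspace $X$ with $\dim X\le\sum_i\dim X_i$ such that $\operatorname{err}(H,X)\le\sum_i\operatorname{err}(H[A_i],X_i)$ for all $H\succeq0$.*

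*(b) For $H\succeq0$ and $0<\gamma\le1$, we have $\operatorname{rank}_\epsilon(H)\le(1+\gamma)\operatorname{rank}^{\rm tr}_{\gamma\epsilon/2}(H)$.*

*Proof.* For (a), shrink the $A_i$ to a partition, restrict each $X_i$ to its part, and take the direct sum.

For (b), let $H\neq0$, $k=\operatorname{rank}^{\rm tr}_{\gamma\epsilon/2}(H)$, and $j=\lceil\gamma k\rceil$. Then $\operatorname{tr}H\le2k\sigma_1$, so $j\sigma_{k+j}\le\gamma\epsilon k\sigma_1$. Hence $\operatorname{rank}_\epsilon(H)\le k+j-1$. ∎

We use the following bound on Zolotarev numbers [7, Cor. 3.2 and App. A]. For $0<a<b$ and $k\ge1$, there is a Blaschke product $r$ for the right half-plane, of degree at most $k$, with
$$
\max_{[a,b]}|r|^2=Z_k([-b,-a],[a,b])\le4\exp\left(-\frac{\pi^2k}{\log(4b/a)}\right). \tag{2.1}
$$

Fix $0<\eta\le1/4$. The *inner part* of an integer interval $J=\{p,\dots,q\}$ is
$$
J'=J\cap[\,p+\eta(q-p),\ q-(q-p)/4\,].
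$$
The inner part of a box is the product of the inner parts of its sides. Let $k$ be so large that
$$
\theta:=8\exp\left(-\frac{\pi^2k}{\log(20/\eta)}\right)<1. \tag{2.2}
$$
For example, $\eta=1/4$ and $k=2$ give $\theta<1/e$.

**Lemma 2.2.** *Let $J=\{0,\dots,q\}$. There are mutually orthogonal projectors $\Pi_0,\Pi_1,\dots$ on $\mathbb C^{J'}$, of rank at most $2k$ and with sum $I$, such that*
$$
\sum_{j\ge0}\theta^{-j}\big\|\Pi_j(x^y)_{y\in J'}\big\|_2^2\le C\eta^{-2}\sum_{y\in J}x^{2y},\qquad x\in\mathbb R .
$$

*Proof.* If $q=0$, take $\Pi_0=I$. Otherwise let $a=\eta q/2$ and $b=7q/8$, and first suppose that $x>0$. Each of $[0,a]$ and $[b,q]$ contains at least $\eta q/2$ integers, so
$$
\mu^2:=\sup_{a<\operatorname{Re}z<b}|x^z|^2\le\frac{2}{\eta q}\sum_{y\in J}x^{2y}.
$$
The map $\zeta=\tan\frac{\pi(z-a)}{2(b-a)}$ takes this strip onto the right half-plane and takes $J'$ into $[2\pi\eta/7,14/\pi]$. The endpoints of this interval have ratio at most $5/\eta$. Thus (2.1) supplies $r$ with $|r|^2\le\theta/2$ there.

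The function $F(\zeta)=x^z/(1+\zeta)$ has norm at most $C\mu$ in the Hardy space $H^2$ of the half-plane. Write $F=F_j+r^jG$, where $F_j\in H^2\ominus r^jH^2$ and $\|G\|\le\|F\|$. Since $|G(\zeta)|^2\le C\|G\|^2/\zeta$ for $\zeta>0$, we have
$$
\sum_{z\in J'}|x^z-(1+\zeta)F_j(\zeta)|^2\le Cq\eta^{-1}(\theta/2)^j\mu^2\le C\eta^{-2}(\theta/2)^j\sum_{y\in J}x^{2y}. \tag{2.3}
$$

Let $S_j\subset\mathbb C^{J'}$ be spanned by the samples of $(1+\zeta)(H^2\ominus r^jH^2)$ and their products with $(-1)^z$. These spaces are nested, $S_0=\{0\}$, and their dimensions increase by at most $2k$ at each step. The right side of (2.3) bounds the squared distance from $(x^y)_{y\in J'}$ to $S_j$ for either sign of $x$, and for $x=0$ by continuity. These vectors span $\mathbb C^{J'}$, so $S_j=\mathbb C^{J'}$ for large $j$. Let $\Pi_j$ project onto $S_{j+1}\ominus S_j$, multiply (2.3) by $\theta^{-j}$, and sum over $j$. ∎

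Products of nonnegative univariate polynomials are sums of squares. This lets us multiply the inequalities of Lemma 2.2 without a representing measure. We then truncate in the manner of Smolyak [16].

**Theorem 2.3.** *Let $J=J_1\times\dots\times J_d$ be an integer box and $s\ge1$ an integer. There is a subspace $X\subset\mathbb C^{J'}$ with*
$$
\dim X\le(2k)^d\binom{s+d-1}{d},\qquad \dim X\le\prod_i\min(2ks,|J_i'|),
$$
*such that every real positive semidefinite matrix $G=(g_{\alpha+\beta})_{\alpha,\beta\in J}$ satisfies*
$$
\operatorname{err}(G[J'],X)\le C\eta^{-2d}\theta^s\operatorname{tr}G .
$$

*Proof.* Translate so that $J_i=\{0,\dots,q_i\}$, and define a linear functional by $\Lambda(x^\alpha)=g_\alpha$. It is nonnegative on squares of real polynomials with exponents in $J$. Hence $\Lambda(\prod_ia_i(x_i))\ge0$ whenever $a_i\ge0$ on $\mathbb R$ and $\deg a_i\le2q_i$. Changing one factor at a time gives
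$$
\Lambda\Big(\prod_ia_i(x_i)\Big)\le\Lambda\Big(\prod_ib_i(x_i)\Big)
$$
for polynomials $0\le a_i\le b_i$ of degree at most $2q_i$.

Take $a_i$ and $b_i$ to be the two sides of Lemma 2.2 for $J_i$. For $j\in\mathbb N^d$, let $\Pi_j=\Pi_{j_1}\otimes\dots\otimes\Pi_{j_d}$. The inequality reads
$$
\sum_j\theta^{-(j_1+\dots+j_d)}\operatorname{tr}(\Pi_jG[J'])\le C\eta^{-2d}\operatorname{tr}G .
$$
The sum $X$ of the ranges of the $\Pi_j$ with $j_1+\dots+j_d<s$ has the stated properties. ∎

## 3. Progression numbers

In this section we cover $A$ by boxes adapted to both $w$ and the lattice. Fix $L$.

It is convenient to replace $-\log w$ by a finite convex function $\psi$ on $\mathbb R^d$. The convex envelope of the values of $-\log w$ on $A$ interpolates them and is a maximum of finitely many affine functions. Let $\psi$ be this maximum plus $M\operatorname{dist}(\cdot,\operatorname{conv}A)$. Since $\mathbb Z^d\cap\operatorname{conv}A=A$, a large $M$ makes $\psi$ coercive and as large as we wish on $\mathbb Z^d\setminus A$. Then
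$$
B_x=\{v\in\mathbb R^d:\psi(x+v)+\psi(x-v)-2\psi(x)\le L\}
$$
is the unit ball of a norm $\|\cdot\|_x$, and for $\alpha\in A$,
$$
(\alpha+B_\alpha)\cap\mathbb Z^d\subset A,\qquad m_L(\alpha)=\#\{v\in\mathbb Z^d:\|v\|_\alpha\le1/L\}. \tag{3.1}
$$

**Lemma 3.1.** *Let $\kappa=1/(2d+2)$.*

*(a) If $\|x'-x\|_x\le1/8$, then $\frac14\|\cdot\|_x\le\|\cdot\|_{x'}\le4\|\cdot\|_x$.*

*(b) For each $\alpha\in A$ there is $t\in\mathbb R^d$ such that $\omega_\alpha(x)=e^{\psi(\alpha)-\psi(x)+t\cdot(x-\alpha)}$ satisfies*
$$
\omega_\alpha(x)\le e^{L-\kappa L\|x-\alpha\|_\alpha}\ \text{ on }\mathbb R^d,\qquad \omega_\alpha\ge e^{-2L}\ \text{ on }\alpha+B_\alpha .
$$

*Proof.* (a) After subtracting a supporting affine function at $x$, we have $0\le\psi\le L$ on $x+B_x$. If $x'-x$ and $v$ lie in $B_x/2$, the second difference at $x'$ with step $v$ is at most $2L$. By convexity, $v/2\in B_{x'}$. Thus $\|x'-x\|_x\le1/2$ implies $\|\cdot\|_{x'}\le4\|\cdot\|_x$. Under the hypothesis we get $\|x-x'\|_{x'}\le1/2$, so the roles can be exchanged.

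(b) Let $g$ be a subgradient at $\alpha$, and put
$$
\varphi(v)=\frac{\psi(\alpha+v)-\psi(\alpha)-g\cdot v}{L}\ge0,\qquad p(v)=\inf_{s>0}\frac{\varphi(sv)+1}{s}.
$$
The function $p$ is finite, nonnegative, and sublinear, so it is the support function of a compact convex set. If $\|v\|_\alpha=1$, then $\varphi(v)+\varphi(-v)=1$, and we may suppose that $\varphi(v)\ge1/2$. Considering $s\le1$ and $s\ge1$ separately gives $p(v)\ge1/2$. Therefore $p(v)+p(-v)\ge\|v\|_\alpha/2$ for all $v$.

By Minkowski's inequality for the centroid $t_0$ of a convex body, $p(v)-t_0\cdot v\ge(p(v)+p(-v))/(d+1)$. As $\varphi\ge p-1$,
$$
\varphi(v)-t_0\cdot v\ge\kappa\|v\|_\alpha-1 .
$$
For $v\in B_\alpha$, this inequality at $-v$ and $\varphi(v)+\varphi(-v)\le1$ give $\varphi(v)-t_0\cdot v\le2$. Take $t=g+Lt_0$. ∎

For each $\alpha$, choose a basis $v_1,\dots,v_d$ of $\mathbb Z^d$ that is LLL-reduced with respect to the John ellipsoid of $B_\alpha$ (see [5]). In that Euclidean structure, the angle between each $v_i$ and the span of the others is bounded below in terms of $d$. We use the local coordinates
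$$
x=\alpha+\sum_ij_iv_i,\qquad T_i=1/\|v_i\|_\alpha,\qquad y_i=j_i/T_i,\qquad |y|=\sum_i|y_i| .
$$
For some $C_0=C_0(d)\ge1$ and all $u>0$, it follows that
$$
|y|/C_0\le\|x-\alpha\|_\alpha\le|y|,\qquad \#\{v\in\mathbb Z^d:\|v\|_\alpha\le u\}\asymp\prod_i(1+uT_i). \tag{3.2}
$$
Set
$$
n_\alpha=\prod_i(1+T_i),\qquad D_\alpha=\prod_i\min(1+T_i,L)\asymp\frac{n_\alpha}{m_L(\alpha)} .
$$

If $L'\ge L$, convexity gives $m_{L'}\le m_L$. Moreover, $m_{L'}(\alpha)$ counts at least the $v$ with $\|v\|_\alpha\le1/L'$. Hence (3.2) yields
$$
\Phi_L\le\Phi_{L'}\lesssim(L'/L)^d\,\Phi_L . \tag{3.3}
$$

Let $\delta=1/(272\,d\,C_0)$, and choose a maximal set $S\subset A$ for which the bodies $\alpha+\delta B_\alpha$, $\alpha\in S$, are disjoint.

**Lemma 3.2.** *The bodies $\alpha+17\delta B_\alpha$, $\alpha\in S$, cover $A$. No point lies in more than $C$ of the bodies $\alpha+B_\alpha/8$, $\alpha\in S$. Moreover, $\Phi_L\asymp\sum_{\alpha\in S}D_\alpha$.*

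*Proof.* If $\beta\in A$, then $\beta+\delta B_\beta$ meets some $\alpha+\delta B_\alpha$ with $\alpha\in S$. Comparing both norms with the norm at a common point gives $\|\beta-\alpha\|_\alpha\le\delta+16\delta$.

If $x\in\alpha+B_\alpha/8$, then $\alpha+(\delta/4)B_x$ lies in both $\alpha+\delta B_\alpha$ and $x+B_x$. These translates are disjoint, so comparing volumes bounds their number.

Finally, $m_L(\beta)\asymp m_L(\alpha)$ for lattice points $\beta\in\alpha+B_\alpha/8$, by Lemma 3.1(a) and (3.2). Each of $\alpha+\delta B_\alpha$ and $\alpha+17\delta B_\alpha$ contains $\asymp n_\alpha$ lattice points, all in $A$. Summing $1/m_L$ over the packing and over the covering gives the two bounds. ∎

## 4. The singular values of Hankel matrices and progression numbers

We first combine Theorem 2.3 with the covering.

**Theorem 4.1.** *For every $w$ as in (1.1) and every integer $L\ge1$, there is a subspace $X\subset\mathbb C^A$ with $\dim X\lesssim\Phi_L$ such that*
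$$
\operatorname{err}(H,X)\le e^{-L}\operatorname{tr}H\qquad\text{for all }H\in\mathcal H(w).
$$

*Proof.* Take $\eta=1/4$ and $k=2$. For $\alpha\in S$, let $J_\alpha$ be the box $|j_i|\le q_i:=\lfloor T_i/(8d)\rfloor$. It lies in $\alpha+B_\alpha/8$, and hence in $A$. A lattice point of $\alpha+17\delta B_\alpha$ has $|y|\le1/(16d)$, so $2|j_i|\le q_i$. Thus the inner parts $J_\alpha'$ cover $A$.

On $A$, the ratio $w/\omega_\alpha$ is a constant times an exponential. Therefore
$$
G=\operatorname{diag}(\omega_\alpha)^{-1}H[J_\alpha]\operatorname{diag}(\omega_\alpha)^{-1}
$$
is an unscaled positive semidefinite Hankel matrix in the coordinates $j$. Let $X_\alpha$ be the space from Theorem 2.3, multiplied entrywise by $\omega_\alpha$. Since $e^{-2L}\le\omega_\alpha\le e^L$ on $J_\alpha$,
$$
\operatorname{err}(H[J'_\alpha],X_\alpha)\lesssim e^{6L-s}\operatorname{tr}H[J_\alpha].
$$
By Lemma 3.2, $\sum_\alpha\operatorname{tr}H[J_\alpha]\lesssim\operatorname{tr}H$. Choose $s=7L+C$, so that $\dim X_\alpha\lesssim D_\alpha$, and apply Lemma 2.1(a). ∎

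For the converse we place $\asymp D_\alpha$ independent exponential sums in each body of the packing.

**Theorem 4.2.** *For every $w$ as in (1.1) and every integer $L\ge1$, there are a nonzero $H\in\mathcal H(w)$ and an integer $k\asymp\Phi_L$ such that*
$$
\sigma_k(H)\ge e^{-CL}\,\frac{\operatorname{tr}H}{k}.
$$
*The numbers $h_\alpha$ can be taken to be the moments of a finitely supported positive measure on $(0,\infty)^d$.*

*Proof.* Put $c_0=\kappa/C_0$, so that $\omega_\alpha\le e^{L-c_0L|y|}$ in the local coordinates at $\alpha$.

*Step 1: a cutoff.* For each $\tau\in(0,1)$ there is a finite real sum $Q(y)=\sum_\xi a_\xi e^{\xi\cdot y}$, with $\|\xi\|_\infty<c_0/4$, such that
$$
Q(y)\ge1\ \text{ for }|y|\le\delta/2,\qquad |Q(y)|\le\tau e^{c_0|y|/2}\ \text{ for }|y|\ge\delta .
$$
Indeed, suppose that a finite signed measure $\nu$ annihilates all the functions $e^{\xi\cdot y-c_0|y|/2}$ with $\|\xi\|_\infty<c_0/4$. Analytic continuation in $\xi$ shows that the Fourier transform of $e^{-c_0|y|/2}\nu$ vanishes, so $\nu=0$. These functions therefore span a dense subspace of the continuous functions vanishing at infinity. Now approximate, to within $\tau$, a continuous function equal to $2$ on $|y|\le\delta/2$ and to $0$ on $|y|\ge\delta$.

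*Step 2: local spaces.* For $\alpha\in S$, let $M_i=\lfloor\delta T_i/(2d)\rfloor$ and $d_i=\min(M_i+1,L)$, so that $\prod_id_i\asymp D_\alpha$. Consider the functions
$$
f=\omega_\alpha\,Q(y)^L\,p(z),\qquad z_i=e^{c_0y_i/4},
$$
where $p$ is a real polynomial of degree less than $d_i$ in $z_i$. Let $\|p\|$ be the Euclidean norm of its coefficients. Let $E_\alpha$ be the set of lattice points with $|y|\le\delta$. The sets $E_\alpha$ are disjoint subsets of $A$. We claim that
$$
\sum_{E_\alpha}|f|^2\ge e^{-C_1L}n_\alpha\|p\|^2,\qquad
\sum_{A\setminus E_\alpha}|f|^2\le C_1L^d(e\tau)^{2L}n_\alpha\|p\|^2, \tag{4.1}
$$
with $C_1$ independent of $\tau$.

For the first inequality, note that $\{0,\dots,M_i\}$ contains
$$
g_i=\lfloor(M_i+1)/d_i\rfloor\gtrsim(1+T_i)/d_i
$$
disjoint progressions with $d_i$ terms and step $g_i$. Along each one, the values of $z_i$ lie in $[1,2]$ and are spaced by at least $c/d_i$. The coefficients of the $l$th Lagrange polynomial thus have absolute sum at most
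$$
\frac{(Cd_i)^{d_i-1}}{l!\,(d_i-1-l)!}\le e^{CL}.
$$
Consequently, the Vandermonde matrix with $d_i$ columns on all $M_i+1$ nodes has smallest squared singular value at least $e^{-CL}(1+T_i)$. Take the Kronecker product over $i$, and use $\omega_\alpha Q^L\ge e^{-2L}$ on the grid $0\le j_i\le M_i$.

For the second inequality, when $|y|>\delta$ we have
$$
|f|\le(e\tau)^LL^{d/2}e^{-c_0L|y|/4}\|p\|,
$$
and $\sum_{j\in\mathbb Z^d}e^{-c_0|y|/2}\lesssim n_\alpha$. This proves (4.1).

Fix $\tau=\tau(d)$ so small that the second sum in (4.1) is at most $1/16$ of the first for every $L\ge1$. Then $Q$ also depends only on $d$.

*Step 3: independence.* For each $\alpha\in S$, choose a basis of its local space that is orthonormal on $E_\alpha$. Let $W$ have all these functions, restricted to $A$, as columns. There are $D\asymp\Phi_L$ of them by Lemma 3.2.

Write $W=W_0+W_1$, where $W_0$ keeps the part of each column on its own $E_\alpha$. Then $W_0$ has orthonormal columns and $\|W_1\|_F^2\le D/16$. At most $D/4$ singular values of $W_1$ exceed $1/2$. Hence $\sigma_k(W)\ge1/2$ for $k=\lceil3D/4\rceil$.

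*Step 4: the measure.* Expand a column as $f=\sum_\xi b_\xi u_\xi$, where $u_\xi=\omega_\alpha e^{\xi\cdot y}$ and $\|\xi\|_\infty\le c_0L/2$. By (4.1) and the decay of $\omega_\alpha$,
$$
\Big(\sum_\xi|b_\xi|\Big)^2\le e^{CL}/n_\alpha,\qquad \|u_\xi\|_2^2\lesssim e^{2L}n_\alpha .
$$
The Cauchy–Schwarz inequality gives
$$
ff^T\preceq\Big(\sum_\xi|b_\xi|\Big)\sum_\xi|b_\xi|\,u_\xi u_\xi^T,
$$
and the right side has trace at most $e^{CL}$. Each $u_\xi$ is a multiple of $(w(\beta)x^\beta)_{\beta\in A}$ for some $x\in(0,\infty)^d$. Adding the right sides over all columns gives a moment matrix $H\succeq WW^T$ with $\operatorname{tr}H\le e^{CL}D$ and $\sigma_k(H)\ge1/4$. ∎

**Theorem 4.3.** *Let $w$ be as in (1.1), let $0<\epsilon<1$, and put $L=\lceil\log(1/\epsilon)\rceil$. There is $\epsilon_d>0$, depending only on $d$, such that:*

*(a) $R^{\rm tr}_\epsilon(w)\lesssim\Phi_L$ and $R_\epsilon(w)\lesssim\Phi_L$.*

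*(b) If $\epsilon\le\epsilon_d$, then $R^{\rm tr}_\epsilon(w)\asymp\Phi_L$.*

*(c) If $\epsilon\le\min(\epsilon_d,\Phi_1^{-2})$, then $R_\epsilon(w)\asymp\Phi_L$.*

*Proof.* Part (a) follows from Theorem 4.1, Lemma 2.1(b), and (3.3).

For the rest, apply Theorem 4.2 with $L'=\lfloor cL\rfloor\ge1$, choosing first $c$ and then $\epsilon_d$ small. By (3.3), $k\asymp\Phi_L$ and $k\lesssim L^d\Phi_1$. We have
$$
\sum_{j>\lfloor k/2\rfloor}\sigma_j(H)\ge\tfrac12e^{-CL'}\operatorname{tr}H>\epsilon\operatorname{tr}H,
$$
which proves (b). Also $\sigma_k/\sigma_1\ge e^{-CL'}/k>\sqrt\epsilon/\Phi_1$, which proves (c). ∎

The extra hypothesis in (c) cannot be dropped. On the tetrahedron with vertices $(\pm2q,0,0)$ and $(0,\pm2q,2)$, take
$$
w(a,b,c)=\exp\Big(-\frac{2a^2}{2-c}-\frac{2b^2}{c}\Big),\qquad 0/0:=0 .
$$
Each of the $(2q+1)^2$ points $(a,b,1)$ has $m_1\le3$, so $\Phi_L\ge\Phi_1\gtrsim q^2$. The diagonal entry of $H$ at such a point equals the entry in row $(2a,0,0)$ and column $(0,2b,2)$. These entries fill a square block of order $2q+1$, so their sum is at most $(2q+1)\|H\|_2$. There are only $8q+2$ other indices. Thus $\operatorname{tr}H\le(10q+3)\|H\|_2$ and $R_\epsilon(w)\le(10q+3)/\epsilon$.

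## 5. The decay of the singular values for convex sets, catalecticants, and polytopes

Theorem 4.3 reduces singular value estimates to lattice point counts. We now carry out the counts in Table 1.

### 5.1. Arbitrary convex index sets

We use two classical results. Andrews' theorem [1] says that a $d$-dimensional lattice polytope of volume $V$ has $\mathcal O(V^{(d-1)/(d+1)})$ vertices. The flatness theorem (see [5]) says that a convex body without lattice points has lattice width $\mathcal O(1)$. Together they imply that a lattice polytope $K'$ with $N'$ lattice points satisfies
$$
\#\{\text{vertices of }K'\}\lesssim (N')^{(d-1)/(d+1)}. \tag{5.1}
$$

To see this, suppose first that every translate of $K'/2$ contains a lattice point. By averaging, some $x+K'/2$ contains at least $2^{-d}V$ lattice points. Adding a lattice point of $-x+K'/2$ moves them into $K'$. Thus $V\le2^dN'$, and Andrews' theorem applies. Otherwise the lattice points of $K'$ lie in $\mathcal O(1)$ lattice hyperplanes, and (5.1) follows by induction on $d$, the case $d=1$ being trivial.

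**Corollary 5.1.** *Let $d\ge2$, and let $K$ be a bounded convex set with $N\ge1$ lattice points. Then*
$$
\Phi_L(K)\lesssim N^{\frac{d-1}{d+1}}L^{\frac{2d}{d+1}},
$$
*and the same bound holds for $R_\epsilon(K)$ and $R_\epsilon^{\rm tr}(K)$ with $L=\lceil\log(1/\epsilon)\rceil$. For all integers $1\le L\le n$, some Euclidean ball of radius $n$ attains the bound on $\Phi_L$ up to a constant.*

*Proof.* Fix $s\ge1$ and suppose that $m_L(\alpha)\le s$. By (3.2), the set
$$
V_\alpha=\{v\in\mathbb Z^d:\|Lv\|_\alpha\le1/\kappa\}
$$
has at most $Cs$ elements. Choose a prime $p\in[2Cs,4Cs]$. No nonzero $v\in V_\alpha$ is divisible by $p$, since $V_\alpha$ would then contain $p$ distinct multiples of $v/p$.

Choose $a$ uniformly in $(\mathbb Z/p)^d$, and let $\mathcal L=\{Lv:v\in\mathbb Z^d,\ a\cdot v\equiv0\bmod p\}$. This lattice has index at most $L^dp$. With probability at least $1/2$, it contains no nonzero point of $LV_\alpha$. By Lemma 3.1(b), every $\beta\in A$ with $t\cdot(\beta-\alpha)\ge0$ satisfies $\|\beta-\alpha\|_\alpha\le1/\kappa$. So, with probability at least $1/2$, the point $\alpha$ is a vertex of $\operatorname{conv}(A\cap(\alpha+\mathcal L))$.

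Apply (5.1) in each coset of $\mathcal L$, sum using Hölder's inequality, and take expectations. This gives
$$
\#\{\alpha:m_L(\alpha)\le s\}\lesssim N^{\frac{d-1}{d+1}}(L^ds)^{\frac2{d+1}} .
$$
Multiply by $2/s$ and sum over $s=1,2,4,\dots$. The series converges because $d\ge2$, and the upper bound follows.

For sharpness, average $\Phi_L$ over balls of radius $n$ with centers in $[0,1]^d$. The result is
$$
\int_{\|x\|_2\le n}\frac{dx}{m(x)},\qquad m(x)=\#\{v\in\mathbb Z^d:\|x\pm Lv\|_2\le n\}.
$$
Let $\ell=\frac12L^{2d/(d+1)}n^{-(d-1)/(d+1)}\le n/2$. In the shell $n-\ell\le\|x\|_2\le n$, each counted $v$ satisfies $\|v\|_2\le\sqrt{2n\ell}/L$ and $|x\cdot v|\le2\ell\|x\|_2/L$. For fixed $v\ne0$, the second condition holds on a fraction $\mathcal O(\ell/(L\|v\|_2))$ of the shell. The mean of $m-1$ over the shell is therefore
$$
\lesssim(\ell/L)(\sqrt{n\ell}/L)^{d-1}\lesssim1 .
$$
By Jensen's inequality, the integral is $\gtrsim n^{d-1}\ell\asymp n^{d(d-1)/(d+1)}L^{2d/(d+1)}$. Since $N\lesssim n^d$, this finishes the proof. ∎

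The exponent of $N$ is also that of the number of vertices of the integer hull of a ball [4]. This is natural, since the diagonal matrix with ones at the vertices of $\operatorname{conv}A$ and zeros elsewhere belongs to $\mathcal H(K)$.

### 5.2. Catalecticant matrices

Put $\alpha_0=n-\alpha_1-\dots-\alpha_d$, and on the simplex where all $\alpha_i\ge0$ let
$$
w(\alpha)^2=\frac{n!}{\alpha_0!\cdots\alpha_d!}.
$$
Extended by the gamma function, this weight is log-concave. The set $\mathcal H(w)$ consists of the positive semidefinite catalecticants of real forms of degree $2n$ in $d+1$ variables, in the orthogonally invariant normalization.

**Corollary 5.2.** *For this weight and $1\le L\le n$, we have $\Phi_L\asymp(nL)^{d/2}$.*

*Proof.* For integers $1\le u\le a$,
$$
\log\frac{(a+u)!\,(a-u)!}{a!^2}=\sum_{j=1}^u\log\Big(1+\frac u{a-u+j}\Big).
$$
This is at least $u^2/(2a)$, and it is at most $2u^2/a$ if $u\le a/2$.

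Put $v_0=-v_1-\dots-v_d$. Every $v$ counted by $m_L(\alpha)$ then has $|v_i|\le2\sqrt{\alpha_i/L}$ for $0\le i\le d$. Conversely, for small $c$ the conditions $|v_i|\le c\sqrt{\alpha_i/L}$ suffice, since for integer $v_i$ they force $L|v_i|\le c^2\alpha_i$. If $\alpha_0$ is the largest coordinate, it follows that $m_L(\alpha)\asymp\prod_{i=1}^d(1+\sqrt{\alpha_i/L})$. By symmetry,
$$
\Phi_L\asymp\Big(\sum_{a=0}^n\frac1{1+\sqrt{a/L}}\Big)^d\asymp(nL)^{d/2}. \qquad ∎
$$

### 5.3. Lattice polytopes

Let $P$ be a $d$-dimensional polytope with integer vertices. From here on, constants may depend on $P$.

For each flag $F=(F_0\subset\dots\subset F_d)$, choose affine coordinates $y_1,\dots,y_d$ that map $\mathbb Z^d$ onto itself, with $\operatorname{aff}F_i=\{y_{i+1}=\dots=y_d=0\}$ and $y_i\ge0$ on $F_i$. For $i=d-1,\dots,1$ in turn, add a large integer multiple of $y_{i+1}+\dots+y_d$ to $y_i$. This makes every $y_i$ nonnegative on $P$. For $nP$ we use the coordinates $ny(x/n)$, again denoted by $y$.

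Let $b_i$ be the barycenter of $F_i$. The simplices $\Delta_F=\operatorname{conv}(b_0,\dots,b_d)$ cover $P$ and have disjoint interiors.

**Lemma 5.3.** *There are $c_1\in(0,1/2]$ and an integer $M\ge2$ such that, for every flag $F$:*

*(a) On $n\Delta_F$, we have $y_1\lesssim n$ and $y_{j+1}\lesssim y_j$.*

*(b) If $y\in n\Delta_F$ and $|u_j|\le c_1y_j$ for all $j$, then $y+u\in nP$.*

*(c) The set $U_F=\{0<M^dy_d\le M^{d-1}y_{d-1}\le\dots\le My_1\le n\}$ lies in the interior of $n\Delta_F$.*

*Proof.* We have $y_j(b_i)>0$ for $j\le i$ and $y_j(b_i)=0$ for $j>i$. Write a point of $n\Delta_F$ as $\sum_it_ib_i$ with $t_i\ge0$ and $\sum_it_i=n$. Then $y_j\asymp z_j:=\sum_{i\ge j}t_i$, which gives (a).

With $e_j$ the coordinate vectors and $0/0=0$,
$$
y+u=\sum_it_i\Big(b_i+\sum_{j\le i}\frac{u_j}{z_j}e_j\Big).
$$
The point in parentheses lies in $F_i$ if $c_1$ is small, which gives (b).

For (c), solve the triangular system for the barycentric coordinates. This gives $t_jy_j(b_j)=y_j+\mathcal O(y_{j+1}+\dots+y_d)$ for $j\ge1$, and $t_0=n-\mathcal O(y_1+\dots+y_d)$. All are positive on $U_F$ if $M$ is large. ∎

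**Corollary 5.4.** *For $1\le L\le n$, we have $\Phi_L(nP)\asymp(L\log(2n/L))^d$.*

*Proof.* On $n\Delta_F$ we have $m_L\asymp\prod_j(1+y_j/L)$, by Lemma 5.3(b) and $nP\subset\{y\ge0\}$. For each fixed $a>0$,
$$
\sum_{0\le z\le an}(1+z/L)^{-1}\asymp L\log(2n/L).
$$
This gives the upper bound. For the lower bound, sum over the points $y_j=M^{d-j}z_j$ with integers $n/M^d\ge z_1\ge\dots\ge z_d\ge0$, which lie in the closure of $U_F$. ∎

## 6. The singular values of Hankel matrices on a polytope and flags

Finding the leading constant takes finer estimates. For the upper bound we use long boxes, on which the rate in (2.1) is sharp. For the lower bound we attach a product of Hilbert-type matrices to each flag.

**Theorem 6.1.** *Let $P$ be a fixed $d$-dimensional lattice polytope. If $n\to\infty$ and $\epsilon\to0$ with $\log(1/\epsilon)=n^{o(1)}$, then*
$$
R_\epsilon(nP)\sim R^{\rm tr}_\epsilon(nP)\sim\frac{2^d\,\mathrm{flag}(P)}{(d!)^2}\left(\frac{\log n\,\log(1/\epsilon)}{\pi^2}\right)^d .
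$$

*Proof.* Write $\lambda=\log(1/\epsilon)$ and $\ell=\log n$. By Lemma 2.1(b), it suffices to bound $R_\epsilon^{\rm tr}$ from above and $R_\epsilon$ from below.

*Upper bound.* Fix a large even integer $\rho$, put $\eta=1/(4\rho)$, and fix $k$ satisfying (2.2). Constants in this part may depend on $\rho$ and $k$.

Work in the coordinates of a flag $F$. For integers $l_j\ge1$, the lattice points of the block $\prod_j[\rho^{l_j},\rho^{l_j+1})$ lie in the inner part of the box $\prod_j[\rho^{l_j}/2,\,2\rho^{l_j+1}]$. Call the block *good* if this box lies in $U_F$. A good block has $\ell/\log\rho\ge l_1>\dots>l_d\ge1$. There are thus at most $(\ell/\log\rho)^d/d!$ good blocks, and their boxes have bounded overlap.

Apply Theorem 2.3 to these boxes with $s=\lambda/\log(1/\theta)+\mathcal O(1)$. For every $H\in\mathcal H(nP)$, the errors summed over all flags are then at most $\frac\epsilon2\operatorname{tr}H$. Each box contributes dimension at most
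$$
\frac{1+o(1)}{d!}\left(\frac{2k\lambda}{\log(1/\theta)}\right)^d .
$$

By Lemma 5.3(a), a lattice point of $n\Delta_F$ in no good block satisfies
$$
y_d\lesssim1,\qquad\text{or}\quad y_1\asymp n,\qquad\text{or}\quad y_j\asymp y_{j+1}\text{ for some }j .
$$
Partition each coordinate range into $\{0\}$ and the intervals $[(1+c_1/2)^l,(1+c_1/2)^{l+1})$, $l\ge0$. Only $\mathcal O(\ell^{d-1})$ products of these sets contain such a point $\alpha$. For each of them, choose one $\alpha$ and take the box $|y_j-y_j(\alpha)|\le\lfloor c_1y_j(\alpha)\rfloor$. It lies in $nP$ by Lemma 5.3(b), and its inner part for $\eta=1/4$ contains all lattice points of the product. These boxes also have bounded overlap. Theorem 2.3 with $k=2$ handles them with total error $\frac\epsilon2\operatorname{tr}H$ and total dimension $\mathcal O(\lambda^d\ell^{d-1})$.

Lemma 2.1(a) now gives
$$
\limsup\frac{R_\epsilon^{\rm tr}(nP)}{(\lambda\ell)^d}\le\frac{\mathrm{flag}(P)}{(d!)^2}\left(\frac{2k}{\log(1/\theta)\log\rho}\right)^d .
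$$
As $k\to\infty$, the quantity in parentheses tends to $2\log(80\rho)/(\pi^2\log\rho)$. Letting $\rho\to\infty$ proves the upper bound.

*Lower bound.* For each flag put $Y_j=y_j+1\ge1$, and define
$$
H^F_{\alpha\beta}=\prod_{j=1}^d\frac{\mathbf 1[\,Y_j(\alpha)+Y_j(\beta)\text{ is even}\,]}{Y_j(\alpha)+Y_j(\beta)},\qquad H=\sum_FH^F .
$$
These entries depend only on $\alpha+\beta$. Moreover, $H^F=T_FT_F^*$, where $T_F$ acts on families $(\phi_e)_{e\in\{0,1\}^d}$ in $L^2((0,\infty)^d)$ by
$$
(T_F\phi)(\alpha)=\int\exp(-t\cdot Y(\alpha))\,\phi_e(t)\,dt,\qquad e\equiv Y(\alpha)\bmod2 .
$$
So $H\in\mathcal H(nP)$, and Hilbert's inequality gives $\|H\|_2\le\pi^d\,\mathrm{flag}(P)$. We construct many nearly orthonormal vectors with small preimages under the $T_F$.

Fix $0<\gamma<1/(d+1)$ and $\tau>2\pi$. Choose a Schwartz function $g$ with $\operatorname{supp}\hat g\subset(-\frac12,\frac12)$ whose translates by $\tau\mathbb Z$ are orthonormal. This is possible because $2\pi/\tau<1$ allows $\sum_m|\hat g(\xi+2\pi m/\tau)|^2$ to be a positive constant. Put $\Theta=(1-\gamma)\lambda/\pi$ and
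$$
\Sigma_\gamma=\{u\in\mathbb R^d:\ \ell-u_1\ge\gamma\ell,\ \ u_j-u_{j+1}\ge\gamma\ell\ (j<d),\ \ u_d\ge\gamma\ell\}.
$$
For $a\in\Sigma_\gamma\cap\tau\mathbb Z^d$ and $\nu\in\mathbb Z^d$ with $\|\nu\|_1\le\Theta$, the functions
$$
f_{a,\nu}(Y)=\prod_jY_j^{-1/2+i\nu_j}\,g(\log Y_j-a_j)
$$
are orthonormal in $L^2((0,\infty)^d)$. Let $W$ have the columns
$$
\alpha\mapsto2^{d/2}f_{a,\nu}(Y(\alpha))\,\mathbf 1[Y(\alpha)\equiv e\bmod 2],
$$
one for each $(F,e,a,\nu)$. Their number is
$$
D\sim\mathrm{flag}(P)\cdot2^d\cdot\frac{((1-(d+1)\gamma)\ell)^d}{d!\,\tau^d}\cdot\frac{(2\Theta)^d}{d!}=n^{o(1)} . \tag{6.1}
$$

The Laplace transform takes $t^{-1/2-i\xi}$ to $\Gamma(\frac12-i\xi)Y^{-1/2+i\xi}$, and $|\Gamma(\frac12-i\xi)|^2=\pi/\cosh\pi\xi\ge e^{-\pi|\xi|}$. Any linear combination $f$ of the $f_{a,\nu}$ has its Mellin transform supported in $\|\xi\|_1\le\Theta+d/2$. By Plancherel's theorem, $f$ is the Laplace transform of some $\phi$ with $\|\phi\|^2\lesssim e^{\pi\Theta}\|f\|^2$. The columns belonging to $F$ can therefore be written as $T_F\Psi_F$ with $\|\Psi_F\|^2\lesssim e^{\pi\Theta}$, and so
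$$
H\succeq c\,\epsilon^{1-\gamma}\,WW^* . \tag{6.2}
$$

It remains to show that $W$ has $(1-o(1))D$ singular values of size at least $1/2$. Let $\Omega=\{Y:\log Y\in\Sigma_{\gamma/2}\}$. For large $n$, all lattice points with $Y\in\Omega$ lie in $U_F$. They therefore belong to $nP$, and different flags give disjoint sets. Write $W=W_0+W_1$, where $W_0$ keeps the part of each column on the set for its own flag.

Outside $\Omega$ we have $|\log Y_j-a_j|\ge\gamma\ell/4$ for some $j$. By the rapid decay of $g$, both the integral and the lattice sum of $|f_{a,\nu}|^2$ outside $\Omega$ are $o(1)$, uniformly in $a$ and $\nu$. In particular, $\|W_1\|_F^2=o(D)$.

The matrix $W_0^*W_0$ is block diagonal, with one block for each $(F,e)$. Its entries are Riemann sums of mesh $2$ for the inner products of the $f_{a,\nu}$ in $L^2(\Omega)$. In the variables $\log Y$, the integrands are bounded and have gradient $\mathcal O(\Theta)$. The mesh has diameter $\mathcal O(n^{-\gamma/2})$, and the domain is a simplex of diameter $\mathcal O(\ell)$. Each sum thus differs from its integral by $\mathcal O(\Theta\ell^dn^{-\gamma/2})$.

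Since $D=n^{o(1)}$, we get $\|W_0^*W_0-G\|_2=o(1)$, where $G$ is the block diagonal matrix of these integrals. Here $0\preceq G\preceq I$ and $\operatorname{tr}(I-G)=o(D)$. So all but $o(D)$ of the $D$ singular values of $W_0$ exceed $3/4$, while only $o(D)$ of those of $W_1$ exceed $1/4$. This proves the claim about $W$.

By (6.2), $H$ has $(1-o(1))D$ eigenvalues of size at least $c\epsilon^{1-\gamma}/4$, which eventually exceeds $\epsilon\|H\|_2$. Letting $\gamma\to0$ and $\tau\to2\pi$ in (6.1) completes the proof. ∎

For polytopes this removes the extra hypothesis in Theorem 4.3(c).

**Corollary 6.2.** *There is $\epsilon_P>0$ such that $R_\epsilon(nP)\asymp(L\log(2n/L))^d$ whenever $\epsilon\le\epsilon_P$ and $L=\lceil\log(1/\epsilon)\rceil\le n$.*

*Proof.* The upper bound follows from Theorem 4.3(a) and Corollary 5.4. If the lower bound failed, then $R_\epsilon/\Phi_L\to0$ along a sequence with $\epsilon\to0$. By Theorem 4.3(c), eventually $\epsilon>\Phi_1^{-2}\asymp(\log2n)^{-2d}$. Then $n\to\infty$ and $L=\mathcal O(\log\log n)$, contradicting Theorem 6.1. ∎
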